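\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,array}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Pol}{\mathcal P}
\newcommand{\eps}{\epsilon}

\title{The few-copy rate of fermionic reduced density matrices,\\
and a plateau in the gain from joint measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

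\begin{document}
\maketitle

\begin{abstract}
Rubin proved that joint measurements on $k\le m$ copies of an $m$-mode fermionic state reduce the cost of estimating its covariance matrix by a factor of order $k$, and that larger blocks give nothing more. The covariance suffices for free fermions, but the energy of an interacting system depends on the two-body reduced density matrix. This paper determines the $k$-copy rate of that matrix for arbitrary states and every $k$, up to absolute constants. Frobenius error $\eps$, for $\eps$ below a constant, takes $\Theta(m^6/(k\eps^2))$ copies for $k\le m$, $\Theta(m^5/\eps^2)$ for $m\le k\le m^2$, $\Theta(m^7/(k\eps^2))$ for $m^2\le k\le m^3$, and $\Theta(m^4/\eps^2)$ for $k\ge m^3$. The gain from joint measurements thus grows linearly, stops over a polynomially long range of block sizes, and then grows linearly again. The same four rates govern trace-distance tomography of high-temperature Gibbs states with quartic interactions. The lower bounds allow adaptivity and arbitrary POVMs. The upper bounds are attained by nonadaptive weak measurements with polynomial-time post-processing. For the $q$-body matrix with fixed $q\ge3$ the rate is determined outside the window $m^2<k<m^{2q-2}\ln m$, and for every $q$ the collective rate $\Theta(m^{2q}/\eps^2)$ is reached exactly when $k=\Omega(m^{2q-1})$.
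\end{abstract}

\section{Introduction}\label{sec:intro}

A learner who measures $k$ copies of a state jointly may need fewer copies in all than one who measures them separately; we call the ratio of the two costs the \emph{gain}. For tomography of an unstructured $d$-dimensional state the gain is of order $\min\{\sqrt k,d\}$ \cite{CLL24,PSW25,KLMR26}. Rubin \cite[Thms.~3.6 and~3.8]{Rub26a} found that fermions behave differently. At the maximally mixed state of $m$ modes, a block of $k\ll m$ copies carries Fisher information about $mk^2$ on the quadratic observables, against $mk$ for separate copies. He then gave an estimator that realises this advantage \cite[Thm.~2.3]{Rub26b}, so the gain for the covariance matrix of an arbitrary state is of order $\min\{k,m\}$.

For interacting fermions the object to be measured is the two-body reduced density matrix, which fixes the energy of every Hamiltonian with pair interactions, or more generally the $q$-body matrix. Single-copy schemes estimate each of its $\Theta(m^{2q})$ entries with variance $O(m^q)$ per copy \cite{BBO20,ZRM21}, and so reach Frobenius error $\eps$ from $O(m^{3q}/\eps^2)$ copies. The two-copy protocols of \cite{KGKB25} are far better when the error $\delta$ per entry is large, but their cost grows at least as $\delta^{-4}$, and Frobenius error $\eps$ corresponds to $\delta\approx\eps/m^q$. At high precision, Chen, Gong and Zhou \cite{CGZ26} prove lower bounds that limit the gain to $O(k)$ for general observables. Tao and Shen \cite{TS26} bound the use of a small persistent memory for quartic correlations. These results leave open how the cost depends on $k$ once $q\ge2$.

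We show that the dependence is not a single power law. Put
\begin{equation}\label{eq:gain}
g_q(k)=\begin{cases}
k,&1\le k\le m,\\
m,&m\le k\le m^q,\\
k/m^{q-1},&m^q\le k\le m^{2q-1},\\
m^q,&k\ge m^{2q-1}.
\end{cases}
\end{equation}
There are four results.

\begin{enumerate}
\item[(i)] \emph{The two-body matrix, for every $k$.} Its $k$-copy rate in Frobenius norm is $\Theta(m^6/(g_2(k)\eps^2))$, with no logarithm, no promise on the state and no relation between $\eps$ and $m$ (Theorem~\ref{thm:main}). Blocks of $m^2$ copies are therefore no better than blocks of $m$ copies, up to a constant, while blocks of $m^3$ copies are better by a further factor $m$. A gain whose onset is delayed is known for warm bosonic states \cite[Thm.~2.22]{Rub26b}. We know of no earlier tomography problem in which the gain stops and later resumes.
\item[(ii)] \emph{Two protocols, for every $q$.} Weak measurements of the quadratic observables, each summed over the block, give the gain $\min\{k,m\}$ for correlations of every fixed order. Their record estimates the $k$-th power of a generating function in the exterior algebra, and the estimator takes a $k$-th root (Proposition~\ref{prop:small}). Weak measurements of the observables of degree $2q$ give the gain $\min\{k/m^{q-1},m^q\}$ (Proposition~\ref{prop:large}). The better of the two has gain $g_q(k)$.
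\item[(iii)] \emph{Higher orders.} For $q\ge3$ the gain $g_q(k)$ is optimal for $k\le m^2$ and for $k\ge m^{2q-2}\ln m$. Hence every $q\ge2$ has a plateau followed by a second linear range, and the collective rate needs blocks of order $m^{2q-1}$. In the remaining window, which occurs only for $q\ge3$, our upper and lower bounds do not match.
\item[(iv)] \emph{Interacting Gibbs states.} When quartic terms are admitted in the Gibbs balls of \cite[Sec.~4]{Rub26a}, at a small constant radius, the $k$-copy rate of tomography in trace distance becomes $\Theta(m^6/(g_2(k)\eps^2))$ (Theorem~\ref{thm:gibbs}).
\end{enumerate}

The rates are listed in Table~\ref{tab:rates}. The plateau cannot be seen from the two budgets used in \cite{Rub26a}, the quadratic one and the quantum Fisher information. Their analogues here would allow the gain $\min\{k,m^q\}$. Section~\ref{sec:lower} proves a third budget. Large correlations of high order force a large second moment of some \emph{quadratic} observable, and there are too few quadratic observables for a measurement to produce one that is large on many copies at once.

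\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
Object & $k\le m$ & $m\le k\le m^q$ & $m^q\le k\le m^{2q-1}$ & $k\ge m^{2q-1}$\\
\midrule
Covariance matrix, $q=1$ \cite{Rub26a,Rub26b} & $\Theta(m^3/k)$ & & & $\Theta(m^2)$\\
Two-body matrix, $q=2$, here & $\Theta(m^6/k)$ & $\Theta(m^5)$ & $\Theta(m^7/k)$ & $\Theta(m^4)$\\
Quartic Gibbs state, $q=2$, here & $\Theta(m^6/k)$ & $\Theta(m^5)$ & $\Theta(m^7/k)$ & $\Theta(m^4)$\\
$q$-body matrix, $q\ge3$, here & $\Theta(m^{3q}/k)$ & $O(m^{3q-1})^\dagger$ & $O(m^{4q-1}/k)^\dagger$ & $\Theta(m^{2q})$\\
\bottomrule
\end{tabular}
\caption{Number of copies, multiplied by $\eps^2$, for blocks of at most $k$ copies. The error is the trace distance in the third row and the Frobenius norm in the others. $\dagger$: tight for $k\le m^2$ and for $k\ge m^{2q-2}\ln m$.}
\label{tab:rates}
\end{table}

\paragraph{Credit.} The case $q=1$ is due to Rubin \cite{Rub26a,Rub26b}, and the passage from a block Fisher budget to an adaptive lower bound follows \cite[Thm.~3.4]{Rub26a}. Bounding an odd fermionic operator by an anticommutator goes back to Bell \cite{Bel62}; Christiansen \cite{Chr24} and Visconti \cite{Vis25} used it for Hilbert--Schmidt bounds on reduced density matrices. The case $s=0$ of Lemma~\ref{lem:moments}(i) is known; see \cite{HO22} and the inequality of Leone and Bittel reproduced in \cite[Sec.~2.6]{Rub26c}. Part (ii) of that lemma combines Bell's device with the induction of Carlen and Lieb \cite{CL93}. Weak measurement of observables summed over many copies is an old idea; the closest uses known to us are \cite{Sin25} for shadow tomography and \cite{JC23} for isotropic measurement of a Lie algebra. The contributions here are the block budget of Lemma~\ref{lem:budget}, the two estimators with their analysis on arbitrary states, and the rates that follow.

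\section{Setting}\label{sec:setting}

Let $c_1,\dots,c_{2m}$ be Majorana operators, $\{c_a,c_b\}=2\delta_{ab}I$, acting in dimension $d=2^m$, and let $\tau=d^{-1}\Tr$. For $S\subseteq\{1,\dots,2m\}$ let $c_S$ be the product of the $c_a$, $a\in S$, in increasing order. These monomials are orthonormal for $\tau$, and
\begin{equation}\label{eq:comm}
c_Sc_{S'}=(-1)^{|S||S'|-|S\cap S'|}c_{S'}c_S .
\end{equation}
For even $|S|$, $B_S=i^{|S|/2}c_S$ is a Hermitian involution. We write $K_\theta=\sum_S\theta_SB_S$ for a real vector $\theta$ indexed by even sets, and $\Pol_j$ for the complex span of the $c_S$ with $|S|\le j$. The Euclidean norm is $|\cdot|$, the trace norm is $\|\cdot\|_1$, and $\|X\|_{(r)}=\tau(|X|^r)^{1/r}$, so that $\|K_\theta\|_{(2)}=|\theta|$.

The order $q$ is fixed and $m\ge2q$. The letter $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, $C$ and all implied constants depend only on $q$.

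\paragraph{Correlations.} For a state $\rho$ put
\[
\Gamma_j(\rho)=(\Tr\rho B_S)_{|S|=2j}\in\R^{p_j},\qquad p_j=\binom{2m}{2j};
\]
$\Gamma_1$ lists the entries of the covariance matrix. With $a_j=\frac12(c_{2j-1}+ic_{2j})$ and $a_J=\prod_{j\in J}a_j$ in increasing order, the $q$-body reduced density matrix is
\[
D_q(\rho)=\big(\Tr\rho\,a_J^\dagger a_{J'}\big)_{|J|=|J'|=q}.
\]

\paragraph{The block model.} As in \cite{Rub26a,KLMR26}, a $k$-copy protocol works in rounds. Each round applies a POVM to a block of at most $k$ unused copies. The block size and the POVM may depend on earlier outcomes and on private randomness, only classical data survive a round, and at most $N$ copies are used in all. Ancillas are absorbed into the POVMs, and for continuous outcomes $M_x$ denotes the density of a POVM. Let $N_q(m,k,\eps)$ be the least $N$ for which some $k$-copy protocol outputs, for every state $\rho$, a matrix $\hat D$ with $\|\hat D-D_q(\rho)\|_F\le\eps$ with probability at least $2/3$.

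On a block of $t$ copies, $X^{(\alpha)}$ is the operator $X$ on copy $\alpha$, and $G_S=\sum_{\alpha=1}^tB_S^{(\alpha)}$. For a state $\sigma$ of the block, $\bar\sigma$ is the average of its $t$ one-copy marginals, so that $(\Tr\sigma G_S)_{|S|=2j}=t\,\Gamma_j(\bar\sigma)$.

Besides textbook facts we use one external result, the inequality of Ball, Carlen and Lieb \cite[Thm.~1]{BCL94}: for matrices $X,Y$ and $r\ge2$,
\begin{equation}\label{eq:bcl}
\Big(\tfrac12\|X+Y\|_{(r)}^r+\tfrac12\|X-Y\|_{(r)}^r\Big)^{2/r}\le\|X\|_{(r)}^2+(r-1)\|Y\|_{(r)}^2 .
\end{equation}

\section{Near the maximally mixed state: a Fisher budget with a plateau}\label{sec:lower}

\subsection{Moments of Majorana polynomials}

For a one-copy state $\sigma$ define the seminorm $\|P\|_\sigma=(\Tr\sigma P^\dagger P)^{1/2}$ and
\[
\Lambda_j(\sigma)=\max\{\|P\|_\sigma^2:\ P\in\Pol_j,\ \|P\|_{(2)}=1\},
\]
so that $1=\Lambda_0\le\Lambda_1\le\cdots$. Raising the degree by one costs at most a factor $O(m)$, and only a constant when the new degree is odd.

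\begin{lemma}[two degrees cost one factor of $m$]\label{lem:moments}
\leavevmode
\begin{enumerate}
\item[(i)] For every state $\sigma$ and $0\le s\le q$, $\ |\Gamma_q(\sigma)|^2\le Cm^{q-s}\Lambda_{2s}(\sigma)$. In particular $|\Gamma_q(\sigma)|^2\le Cm^q$. Also $\Lambda_1(\sigma)\le4$.
\item[(ii)] For $P\in\Pol_{2q}$ and $r\ge2$, $\ \|P\|_{(r)}\le Cr^{q/2}\|P\|_{(2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) \emph{Any degree.} Sort the monomials of $P\in\Pol_j$ by their least index:
\begin{equation}\label{eq:least}
P=z_\emptyset I+\sum_{a=1}^{2m}c_aP_a,\qquad P_a\in\Pol_{j-1},\qquad|z_\emptyset|^2+\sum_a\|P_a\|_{(2)}^2=\|P\|_{(2)}^2 .
\end{equation}
Since $\|c_aP_a\|_\sigma=\|P_a\|_\sigma$, the triangle and Cauchy--Schwarz inequalities give $\Lambda_j\le(2m+1)\Lambda_{j-1}$.

\emph{Odd degree.} Let $j$ be odd and $Q=\sum_{|S|=j}z_Sc_S$. For a nonempty set $A$ put $Q_A=c_A^\dagger\sum_{S\supseteq A}z_Sc_S\in\Pol_{j-1}$. By \eqref{eq:comm} and the identity $(-1)^{|S\cap S'|}=\sum_{A\subseteq S\cap S'}(-2)^{|A|}$,
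\[
Q^\dagger Q+QQ^\dagger=\sum_{S,S'}\bar z_Sz_{S'}\big(1-(-1)^{|S\cap S'|}\big)c_S^\dagger c_{S'}=-\sum_{A\ne\emptyset}(-2)^{|A|}Q_A^\dagger Q_A .
\]
Consequently
\begin{equation}\label{eq:odd}
Q^\dagger Q\preceq\sum_{A\ne\emptyset}2^{|A|}Q_A^\dagger Q_A,\qquad\text{while}\qquad\sum_{A\ne\emptyset}2^{|A|}\|Q_A\|_{(2)}^2\le3^j\|Q\|_{(2)}^2 .
\end{equation}
Thus $\|Q\|_\sigma^2\le3^j\Lambda_{j-1}\|Q\|_{(2)}^2$. Splitting $P\in\Pol_j$ into its part of degree $j$ and the rest gives $\Lambda_j\le(3^j+1)\Lambda_{j-1}$ for odd $j$, and in particular $\Lambda_1\le4$.

Alternating the two steps yields $\Lambda_{2q}\le Cm^{q-s}\Lambda_{2s}$. Finally $\langle\theta,\Gamma_q(\sigma)\rangle^2\le\Tr\sigma K_\theta^2\le\Lambda_{2q}$ for every unit $\theta\in\R^{p_q}$.

(ii) Define $\Lambda_j'$ as $\Lambda_j$, with $\|\cdot\|_{(r)}$ in place of $\|\cdot\|_\sigma$. In \eqref{eq:least} let $Y=c_aP_a$ and $X=z_\emptyset I+\sum_{b>a}c_bP_b$. Changing the sign of $c_a$ alone is a unitary conjugation, so $\|X+Y\|_{(r)}=\|X-Y\|_{(r)}$. Applying \eqref{eq:bcl} for $a=1,\dots,2m$ gives $\|P\|_{(r)}^2\le|z_\emptyset|^2+(r-1)\sum_a\|P_a\|_{(r)}^2$, whence $\Lambda_j'\le(r-1)\Lambda_{j-1}'$. For odd $j$, take the norm $\|\cdot\|_{(r/2)}$ in \eqref{eq:odd} to get $\Lambda_j'\le(3^j+1)\Lambda_{j-1}'$ as before. Hence $\Lambda_{2q}'\le Cr^q$.
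\end{proof}

\subsection{The block budget}

A measurement on $t$ copies of $\rho$ decomposes $\rho^{\otimes t}$ into an ensemble of states, and its Fisher information will be controlled by the variance of $t\,\Gamma_q(\bar\sigma)$ over such ensembles. Define the nondecreasing function
\begin{equation}\label{eq:h}
h_q(t)=\min\Big\{t,\ \ m+\frac tm,\ \ m^q,\ \ \min_{2\le s\le q-1}\Big(m^s\ln m+\frac t{m^s}\Big)\Big\},
\end{equation}
where the last entry is absent for $q\le2$. The second entry is the plateau.

\begin{lemma}[block budget]\label{lem:budget}
Let $\rho$ be a state with $\|d\rho\|_{(2)}\le2$; if $q\ge3$, assume $\rho=I/d$. Let $\sigma$ be a random state of $t$ copies with $\E\sigma=\rho^{\otimes t}$. Then
\[
t^2\,\E|\Gamma_q(\bar\sigma)-\Gamma_q(\rho)|^2\le C\,t\,m^q\,h_q(t).
\]
\end{lemma}

\begin{proof}
Call the left-hand side $F$. We treat the entries of \eqref{eq:h} separately.

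\emph{The entry $m^q$.} For Hermitian $X$ on the block, $\E(\Tr\sigma X)^2\le\Tr\rho^{\otimes t}X^2$. For $X=G_S-t\Tr(\rho B_S)I$ this is at most $t$, so $F\le tp_q$.

\emph{The entry $t$.} Since $\E\bar\sigma=\rho$, Lemma~\ref{lem:moments}(i) gives
\begin{equation}\label{eq:Fs}
F\le t^2\,\E|\Gamma_q(\bar\sigma)|^2\le Ct^2m^{q-s}\,\E\Lambda_{2s}(\bar\sigma),\qquad0\le s\le q .
\end{equation}
Take $s=0$.

\emph{The entry $m+t/m$.} By \eqref{eq:Fs} it suffices to show $\E\Lambda_2(\bar\sigma)\le C(1+m^2/t)$. Let $\mathcal U$ be a $\frac12$-net of the unit sphere of $\R^{p_1}$ with at most $5^{p_1}$ points. The maximum of the seminorm $u\mapsto\|K_u\|_{\bar\sigma}$ on the sphere is at most twice its maximum on $\mathcal U$. Every element of $\Pol_2$ has the form $P'+K_u+iK_v$ with $P'\in\Pol_1$ and $u,v\in\R^{p_1}$, so
\[
\Lambda_2(\bar\sigma)\le4+8\max_{u\in\mathcal U}\Tr\bar\sigma K_u^2 .
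\]
For a unit vector $u$, a rotation of the Majoranas brings $K_u$ to the form $\sum_j\lambda_jZ_j$, where $\sum_j\lambda_j^2=1$ and the commuting involutions $Z_j$ are independent uniform signs under $\tau$. Hence $\tau(e^{xK_u})\le e^{x^2/2}$, and averaging over a centred Gaussian $x$ of variance $\frac12$ gives $\tau(e^{K_u^2/4})\le\sqrt2$. By Cauchy--Schwarz, $\Tr\rho\,e^{K_u^2/8}\le2\cdot2^{1/4}<e$. Jensen's inequality now gives
\[
\E\exp\Big(\frac t8\Tr\bar\sigma K_u^2\Big)\le\E\Tr\Big[\sigma\exp\Big(\frac18\sum_\alpha(K_u^2)^{(\alpha)}\Big)\Big]=\big(\Tr\rho\,e^{K_u^2/8}\big)^t\le e^t .
\]
Sum over $\mathcal U$ and use Jensen's inequality once more: $\E\max_{u\in\mathcal U}\Tr\bar\sigma K_u^2\le8+8p_1\ln5/t$.

\emph{The remaining entries.} Here $\rho=I/d$, and we use the matrix Chernoff argument of \cite{AW02}. Let $\nu=\dim\Pol_{2s}\le Cm^{2s}$ and
\[
\Pi=\frac1\nu\sum_{|S|,|S'|\le2s}|S\rangle\langle S'|\otimes c_S^\dagger c_{S'}\qquad\text{on }\C^\nu\otimes\C^d .
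\]
This is a projector with $(\mathrm{id}\otimes\tau)\Pi=I/\nu$, so $(\mathrm{id}\otimes\tau)e^\Pi=(1+(e-1)/\nu)I$. Let $\Pi^{(\alpha)}$ act on $\C^\nu$ and copy $\alpha$, and put $\Sigma=\sum_\alpha\Pi^{(\alpha)}$. Then $t\Lambda_{2s}(\bar\sigma)/\nu$ is the maximum of $\Tr[(|z\rangle\langle z|\otimes\sigma)\Sigma]$ over unit $z\in\C^\nu$. Therefore
\[
\E\,e^{t\Lambda_{2s}(\bar\sigma)/\nu}\le\E\Tr\big[(I\otimes\sigma)e^\Sigma\big]=(\Tr\otimes\tau^{\otimes t})\,e^\Sigma\le\nu\Big(1+\frac{e-1}\nu\Big)^t .
\]
The last step removes the copies one at a time with the Golden--Thompson inequality $\Tr e^{X+Y}\le\Tr e^Xe^Y$. Hence $\E\Lambda_{2s}(\bar\sigma)\le e-1+\nu\ln\nu/t$, and \eqref{eq:Fs} applies.
\end{proof}

\subsection{The lower bound}

The budget has to hold on a family of states of constant radius. We take
\begin{equation}\label{eq:family}
\omega_\theta=\frac1d\Big(I+\tfrac14\big(\sin K_\theta-\tau(\sin K_\theta)I\big)\Big),\qquad\theta\in\R^{p_q}.
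\end{equation}
These are states with $\omega_\theta\succeq I/(2d)$. The sine is chosen so that every point of the family can be compared with $I/d$ through a pair of channels.

\begin{lemma}[the budget along the family]\label{lem:family}
For every $\theta$ and every POVM $M$ on $t$ copies, the Fisher information matrix of the outcome law on $\omega_\theta^{\otimes t}$ satisfies $\tr I_M(\theta)\le Ctm^qh_q(t)$.
\end{lemma}

\begin{proof}
Write $K=K_\theta$, $A_\pm(x)=\frac12(e^{ixK}\pm e^{-i(1-x)K})$ and $\Phi_\pm(X)=\int_0^1A_\pm(x)XA_\pm(x)^\dagger dx$. Both maps are completely positive, and $\Phi_++\Phi_-$ is an average of unitary conjugations. By Duhamel's formula,
\[
(\Phi_+-\Phi_-)(B_S)=\frac12\int_0^1\big(e^{ixK}B_Se^{i(1-x)K}+e^{-i(1-x)K}B_Se^{-ixK}\big)dx=\partial_S\sin K_\theta .
\]
The maps $\Psi_\pm(X)=\Phi_\pm(X)+\tau(\Phi_\mp(X))I$ are channels with $\Psi_\pm(I)\preceq2I$. Since $\omega_\theta\succeq I/(2d)$,
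\[
\mathcal A_\pm(X)=\tfrac14\Psi_\pm(X)+\Tr(X)\big(\omega_\theta-\tfrac14\Psi_\pm(I/d)\big)
\]
are channels as well. They satisfy
\[
\mathcal A_\pm(I/d)=\omega_\theta,\qquad(\mathcal A_+-\mathcal A_-)(B_S/d)=\partial_S\omega_\theta .
\]
Put $M_x^\pm=(\mathcal A_\pm^\dagger)^{\otimes t}(M_x)$ and $\sigma_x^\pm=M_x^\pm/\Tr M_x^\pm$. By the first identity, the POVMs $M^\pm$ have on $(I/d)^{\otimes t}$ the outcome law that $M$ has on $\omega_\theta^{\otimes t}$, and under this law $\E\sigma_x^\pm=(I/d)^{\otimes t}$. By both identities and the product rule, the score of the outcome $x$ is $t\,\Gamma_q(\bar\sigma_x^+)-t\,\Gamma_q(\bar\sigma_x^-)$. Apply Lemma~\ref{lem:budget} with $\rho=I/d$ to each term.
\end{proof}

The next lemma is a form of the van Trees argument \cite{GL95} that works directly at success probability $2/3$.

\begin{lemma}[from a budget to copies]\label{lem:trees}
Let $\rho_\theta$ be a smooth family of full-rank states on the cube $[-w,w]^p$, $w=r/\sqrt p$. Suppose that $b$ is continuous and that $\tr I_M(\theta)\le t\,b(\theta)$ for every POVM $M$ on $t\le k$ copies. If a $k$-copy protocol with $N$ copies achieves $|\hat\theta-\theta|\le r/36$ with probability at least $2/3$ at every $\theta$, then
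\[
N\,\E b(\theta)\ge\frac{p^2}{81r^2},
\]
where $\theta$ is uniform on the cube.
\end{lemma}

\begin{proof}
\emph{Adaptivity.} The score $\zeta\in\R^p$ of the whole transcript is the sum of the scores of at most $N$ rounds. These are bounded, because the states have full rank, and each has mean zero given the earlier rounds. Cross terms vanish, and the block sizes sum to at most $N$, so $\E[\,|\zeta|^2\mid\theta\,]\le Nb(\theta)$.

\emph{Correlation with the truth.} Let $u=\hat\theta/|\hat\theta|$, or a fixed unit vector if $\hat\theta=0$. Then $\langle\theta,u\rangle\ge|\theta|-2|\hat\theta-\theta|$. This is at least $|\theta|-r/18$ on success, and $\langle\theta,u\rangle\ge-|\theta|$ always. As $|\theta|\le r$, we have $\E|\theta|\ge\E|\theta|^2/r=r/3$. Hence $\E\langle\theta,u\rangle\ge\frac13\E|\theta|-r/18\ge r/18$.

\emph{Conclusion.} Integrate by parts in each coordinate, using $\partial_j\E[u_j\mid\theta]=\E[u_j\zeta_j\mid\theta]$:
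\[
\frac r{18}\le\E\langle\theta,u\rangle=\E\sum_j\frac{w^2-\theta_j^2}2\,u_j\zeta_j\le\frac{w^2}2\,\E|\zeta|\le\frac{r^2}{2p}\sqrt{N\,\E b(\theta)} .\qedhere
\]
\end{proof}

\begin{theorem}[lower bound]\label{thm:lower}
There is $\eps_q\in(0,1]$ such that, for $0<\eps\le\eps_q$ and every $k\ge1$,
\[
N_q(m,k,\eps)=\Omega\Big(\frac{m^{3q}}{h_q(k)\,\eps^2}\Big).
\]
The same bound holds for estimating $\Gamma_q(\rho)$ to Euclidean error $\eps$. Both bounds hold even if $\rho$ is promised to commute with the particle number.
\end{theorem}

\begin{proof}
Consider the operators $\sum H_{JJ'}a_J^\dagger a_{J'}$ with $H$ Hermitian and supported on pairs of disjoint $q$-sets. The $a_J^\dagger a_{J'}$ that occur are homogeneous of degree $2q$ and orthogonal for $\tau$, with norm $2^{-q}$. So these operators are the $K_\theta$ with $\theta$ in a subspace $\mathfrak u\subset\R^{p_q}$ of dimension $p=\binom mq\binom{m-q}q\ge m^{2q}/C$, and $\|H\|_F=2^q|\theta|$. For $\theta\in\mathfrak u$ the state $\omega_\theta$ commutes with the particle number.

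Since $\langle\theta,\Gamma_q(\rho)\rangle=\sum H_{JJ'}D_q(\rho)_{JJ'}$, an estimate of $D_q(\rho)$ with error $\eps$ gives the orthogonal projection of $\Gamma_q(\rho)$ onto $\mathfrak u$ with error at most $2^q\eps$. So does an estimate of $\Gamma_q(\rho)$. Let $\hat\theta$ be four times this estimate of the projection. By Bessel's inequality and Lemma~\ref{lem:moments}(ii),
\[
|4\Gamma_q(\omega_\theta)-\theta|\le\|\sin K_\theta-K_\theta\|_{(2)}\le\tfrac16\|K_\theta\|_{(6)}^3\le C|\theta|^3 .
\]
Set $r=72\cdot2^{q+2}\eps$ and take the cube of Lemma~\ref{lem:trees} in an orthonormal basis of $\mathfrak u$. On success $|\hat\theta-\theta|\le r/72+Cr^3\le r/36$, if $\eps_q$ is small enough. Restricting the parameter to a subspace does not increase the Fisher trace, so Lemma~\ref{lem:family} allows $b=Cm^qh_q(k)$. Lemma~\ref{lem:trees} gives the claim.
\end{proof}

\section{Attaining the budget: weak measurements on a block}\label{sec:upper}

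\subsection{One sweep}

Put $L=m^{4q}$ and $v=L/m$. The weak measurement of a Hermitian operator $G$ has outcome $y\in\R$ and Kraus operators $V_y=(2\pi v)^{-1/4}e^{-(y-G)^2/(4v)}$. Gaussian integration in an eigenbasis of $G$ gives
\begin{gather}
\int V_yXV_y\,dy=\E\,e^{-i\eta G}Xe^{i\eta G},\qquad\eta\sim\mathcal N\big(0,\tfrac m{4L}\big),\label{eq:idle}\\
\int y\,V_yXV_y\,dy=GX\quad\text{if }[X,G]=0,\qquad\qquad\int y^2V_y^2\,dy=G^2+\tfrac LmI .\label{eq:read}
\end{gather}
A \emph{sweep of order $s$} on a block of $t$ copies consists of $L$ steps. Step $\ell$ draws a fresh uniform set $S_\ell$ of size $2s$, weakly measures $G_{S_\ell}$, and records $(S_\ell,y_\ell)$. Physically, a step couples one Gaussian pointer to $B_{S_\ell}$ on each copy in turn and then reads the pointer. We use only $s=1$ and $s=q$.

By \eqref{eq:comm}, $B_S$ and $B_{S'}$ commute unless $|S\cap S'|$ is odd, and in that case
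\begin{equation}\label{eq:kick}
e^{-i\eta B_{S'}}B_Se^{i\eta B_{S'}}=\cos(2\eta)B_S\pm\sin(2\eta)B_{S\triangle S'} .
\end{equation}
Also $e^{i\eta G_{S'}}=(e^{i\eta B_{S'}})^{\otimes t}$. So in the Heisenberg picture a step whose record is ignored multiplies each $G_S$ with $|S|=2j$ by
\[
\gamma_j=1-\pi_j\big(1-e^{-m/(2L)}\big),
\]
where $\pi_j\le2js/m$ is the probability that $|S\cap S_\ell|$ is odd. For $j,s\le q$,
\begin{equation}\label{eq:gamma}
1-q^2/L\le\gamma_j\le1,\qquad\gamma_j^{-L}\le e^{2q^2}.
\end{equation}
A whole sweep therefore attenuates the signal by a known, bounded factor.

\subsection{Small blocks: quadratic sweeps and a root}

Let $\mathcal E$ be the even part of the exterior algebra of $\R^{2m}$, a commutative algebra with orthonormal basis $e_S$, $|S|$ even. We identify $\R^{p_j}$ with its part of degree $2j$. By Cauchy--Schwarz,
\begin{equation}\label{eq:wedge}
|xx'|\le2^q|x||x'|\qquad\text{for homogeneous $x,x'$ of total degree at most $2q$.}
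\end{equation}

\begin{proposition}[small blocks]\label{prop:small}
Let $1\le t\le m$ and $0<\eps\le1$, and fix $\delta>0$. For every state $\rho$, sweeps of order $1$ on blocks of $t$ copies estimate $\Gamma_q(\rho)$ to error $\eps$, with probability at least $1-\delta$, from $O_{q,\delta}(m^{3q}/(t\eps^2))$ copies.
\end{proposition}

\begin{proof}
\emph{The generating function.} Put $\Omega=\sum_{|S|=2}e_S\otimes G_S=\sum_\alpha\Omega^{(\alpha)}$, where $\Omega^{(\alpha)}=\sum_{|S|=2}e_S\otimes B_S^{(\alpha)}$. In $(\Omega^{(\alpha)})^j$ only disjoint pairs survive, and reordering their indices produces the same sign in both tensor factors. Hence
\[
\frac{(\Omega^{(\alpha)})^j}{j!}=(2j-1)!!\sum_{|S|=2j}e_S\otimes B_S^{(\alpha)} .
\]
Let $W_j\in\R^{p_j}$ be the expectation of $\Omega^j/j!$ in $\rho^{\otimes t}$. The $\Omega^{(\alpha)}$ commute, so taking the expectation of $e^\Omega=\prod_\alpha e^{\Omega^{(\alpha)}}$ gives
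\[
1+\sum_{j\ge1}W_j=\Big(1+\sum_{j\ge1}(2j-1)!!\,\Gamma_j(\rho)\Big)^t\qquad\text{in }\mathcal E .
\]
Elements of positive degree are nilpotent, so the binomial series extracts the $t$-th root exactly:
\begin{equation}\label{eq:root}
(2q-1)!!\,\Gamma_q(\rho)=\sum_{l=1}^q\binom{1/t}l\sum_{\substack{j_1+\dots+j_l=q\\j_1,\dots,j_l\ge1}}W_{j_1}\cdots W_{j_l},\qquad\Big|\binom{1/t}l\Big|\le\frac1t .
\end{equation}

\emph{An unbiased estimate of $W_j$.} From the record of one sweep form
\[
\xi_\ell=\frac{p_1}Ly_\ell\,e_{S_\ell},\qquad Z_0(\ell)=1,\qquad Z_j(\ell)=\sum_{\ell_1<\dots<\ell_j\le\ell}\xi_{\ell_1}\cdots\xi_{\ell_j}.
\]
We compute $\E[\xi_{\ell_1}\cdots\xi_{\ell_j}]$ in the Heisenberg picture, starting after the last step with $\Omega^0=1\otimes I$. There are two kinds of step.

A step not among $\ell_1,\dots,\ell_j$ maps $\Omega^l$ to $\gamma_l\Omega^l$. Indeed, conjugation by $e^{i\eta G_{\{a,b\}}}$ rotates $(c_a,c_b)$ on every copy through the angle $\pm2\eta$. On $\Omega$, and hence on $\Omega^l$, this has the same effect as the automorphism of $\mathcal E$ induced by a rotation of the $(a,b)$ plane through $\pm2\eta$. Averaged over $\eta$, that automorphism multiplies $e_S$ by $e^{-m/(2L)}$ if $|S\cap\{a,b\}|=1$ and fixes it otherwise. Averaging over $\{a,b\}$ gives $\gamma_l$.

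A step among $\ell_1,\dots,\ell_j$, which carries the weight $\xi_\ell$, maps $\Omega^l$ to $\Omega^{l+1}/L$. To see this write $\Omega^l=\sum_Ae_A\otimes X_A$, where $X_A$ is a polynomial in the $G_{S'}$ with $S'\subseteq A$. If $e_Se_A\ne0$, then $S$ is disjoint from $A$ and $X_A$ commutes with $G_S$. By \eqref{eq:read} the step therefore yields $L^{-1}\sum_{S,A}e_Se_A\otimes G_SX_A=\Omega^{l+1}/L$.

Thus $\E[\xi_{\ell_1}\cdots\xi_{\ell_j}]$ is $j!\,L^{-j}W_j$ times a known product of at most $L$ factors $\gamma_l$. By \eqref{eq:gamma}, for $j\le q$,
\[
\E Z_j(L)=\kappa_jW_j\qquad\text{with a known }\kappa_j\in[1/C,1].
\]

\emph{Its second moment.} Condition on the record before step $\ell$, and let $\sigma$ be the conditional state of the block. The conditional mean of $\xi_\ell$ is $\bar\xi_\ell=(t/L)\Gamma_1(\bar\sigma)$, so $|\bar\xi_\ell|\le Cm^{3/2}/L$ by Lemma~\ref{lem:moments}(i) and $t\le m$. By \eqref{eq:read}, the conditional mean of $|\xi_\ell|^2$ is at most $p_1^2(t^2+L/m)/L^2\le Cm^3/L$. Now
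\[
Z_j(\ell)=\sum_{\ell'\le\ell}Z_{j-1}(\ell'-1)\,\bar\xi_{\ell'}+\sum_{\ell'\le\ell}Z_{j-1}(\ell'-1)\,(\xi_{\ell'}-\bar\xi_{\ell'}).
\]
Use the triangle inequality in the first sum, orthogonality of martingale differences in the second, and \eqref{eq:wedge} in both. This gives $\max_\ell\E|Z_j(\ell)|^2\le Cm^3\max_\ell\E|Z_{j-1}(\ell)|^2$. Hence $\E|Z_j(L)|^2\le Cm^{3j}$, and also $|W_j|\le Cm^{3j/2}$.

\emph{Output.} Let $\hat W_j$ be the average of $Z_j(L)/\kappa_j$ over $n$ blocks, and let $C$ now depend on $\delta$ too. By Markov's inequality, with probability at least $1-\delta$,
\[
|\hat W_j-W_j|\le Cm^{3j/2}/\sqrt n\quad\text{and hence}\quad|\hat W_j|\le Cm^{3j/2},\qquad\text{for all }j\le q .
\]
Define $\hat\Gamma$ by \eqref{eq:root} with $\hat W_j$ in place of $W_j$. Replacing one factor at a time and using \eqref{eq:wedge} gives $|\hat\Gamma-\Gamma_q(\rho)|\le Cm^{3q/2}/(t\sqrt n)$. So $n=\lceil Cm^{3q}/(t\eps)^2\rceil$ blocks suffice.
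\end{proof}

\subsection{Large blocks: sweeps of full order}

\begin{proposition}[large blocks]\label{prop:large}
Let $1\le t\le m^{2q-1}$. For every state $\rho$, one sweep of order $q$ on $t$ copies gives an unbiased estimate $\hat\Gamma$ of $\Gamma_q(\rho)$ with
\[
\E|\hat\Gamma-\Gamma_q(\rho)|^2\le Cm^{4q-1}/t^2 .
\]
Averaging over blocks reaches error $\eps\le1$, with probability at least $1-\delta$, from $O(m^{4q-1}/(t\delta\eps^2))$ copies.
\end{proposition}

\begin{proof}
Write $p=p_q$, $\gamma=\gamma_q$ and $\Gamma=\Gamma_q$, and set
\[
\hat\Gamma=\frac p{Lt}\sum_{\ell=1}^L\gamma^{1-\ell}\,y_\ell\,e_{S_\ell}.
\]

\emph{Mean.} Consider the one-copy random walk $\rho_0=\rho$, $\rho_\ell=e^{i\eta_\ell B_{S_\ell}}\rho_{\ell-1}e^{-i\eta_\ell B_{S_\ell}}$, with independent $\eta_\ell$ distributed as in \eqref{eq:idle}. After $\ell$ steps the state of the block, averaged over the record, is $\E\rho_\ell^{\otimes t}$. By \eqref{eq:kick}, $\gamma^{-\ell}\Gamma(\rho_\ell)$ is a martingale. So $\E[y_\ell e_{S_\ell}]=(t/p)\gamma^{\ell-1}\Gamma(\rho)$, and $\hat\Gamma$ is unbiased.

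\emph{Back-action.} Put $u_\ell=\gamma^{-2\ell}\,\E|\Gamma(\rho_\ell)|^2$. We claim that
\begin{equation}\label{eq:u}
u_\ell\le|\Gamma(\rho)|^2+Cm\qquad(0\le\ell\le L).
\end{equation}
The martingale property and \eqref{eq:gamma} give $u_\ell-u_{\ell-1}\le C\,\E|\Gamma(\rho_\ell)-\Gamma(\rho_{\ell-1})|^2$. By \eqref{eq:kick}, the squared change of coordinate $S$ is at most $8\eta_\ell^4+8\eta_\ell^2(\Tr\rho_{\ell-1}B_{S\triangle S_\ell})^2$. If $S,S'$ have size $2q$ and $|S\cap S'|=j$, then $S\triangle S'$ has size $2(2q-j)$, and a given set arises in this way from at most $Cm^j$ pairs. Hence, for every state $\sigma$ and with $\Gamma_0=1$, Lemma~\ref{lem:moments}(i) gives
\[
\frac1p\sum_{|S|=|S'|=2q}(\Tr\sigma B_{S\triangle S'})^2\le\frac Cp\sum_{j=0}^{2q}m^j\,|\Gamma_{2q-j}(\sigma)|^2\le\frac{Cm^{2q}}p\le C .
\]
Since $S_\ell$, $\eta_\ell$ and $\rho_{\ell-1}$ are independent, $u_\ell-u_{\ell-1}\le C(pm^2/L^2+m/L)\le Cm/L$. This proves \eqref{eq:u}.

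\emph{Variance.} We have
\[
\E|\hat\Gamma|^2=\frac{p^2}{L^2t^2}\sum_{\ell,\ell'}\gamma^{2-\ell-\ell'}\,\E\big[y_\ell y_{\ell'}\mathbf 1\{S_\ell=S_{\ell'}\}\big].
\]
As $\E y_\ell^2\le t^2+L/m$, the terms with $\ell=\ell'$ contribute at most $C(1+p^2/(mt^2))$. For $\ell<\ell'$ and $S_\ell=S_{\ell'}=S$, work backwards. Step $\ell'$ produces $G_S$, the intermediate steps multiply it by $\gamma^{\ell'-\ell-1}$, and step $\ell$ turns $G_S$ into $G_S^2$ by \eqref{eq:read}. Thus
\begin{align*}
\E\big[y_\ell y_{\ell'}\mathbf 1\{S_\ell=S_{\ell'}\}\big]&=\frac{\gamma^{\ell'-\ell-1}}{p^2}\sum_S\E\Tr\rho_{\ell-1}^{\otimes t}G_S^2\\
&\le\frac{\gamma^{\ell'-\ell-1}}{p^2}\big(tp+t^2\,\E|\Gamma(\rho_{\ell-1})|^2\big).
\end{align*}
The terms with $\ell\ne\ell'$ therefore contribute at most $Cp/t+\gamma^{-1}\max_\ell u_\ell$. By \eqref{eq:gamma}, \eqref{eq:u} and $|\Gamma(\rho)|^2\le Cm^q$, the last summand is at most $|\Gamma(\rho)|^2+Cm$. Altogether
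\[
\E|\hat\Gamma-\Gamma(\rho)|^2\le C\Big(\frac{m^{4q-1}}{t^2}+\frac{m^{2q}}t+m\Big),
\]
and the first term is the largest when $t\le m^{2q-1}$. The last assertion follows from Markov's inequality.
\end{proof}

\subsection{The theorem}

\begin{theorem}[$k$-copy rate of reduced density matrices]\label{thm:main}
Let $m\ge2q$, $0<\eps\le\eps_q$ and $k\ge1$, and let $g_q$ be as in \eqref{eq:gain}. Then
\[
N_q(m,k,\eps)=O\Big(\frac{m^{3q}}{g_q(k)\,\eps^2}\Big),
\]
by a nonadaptive protocol. This is tight up to a constant if $q\le2$, if $k\le m^2$, or if $k\ge m^{2q-2}\ln m$. In particular, for every $k$,
\[
N_2(m,k,\eps)=\Theta\Big(\frac1{\eps^2}\max\Big\{\frac{m^6}k,\ \min\Big\{m^5,\frac{m^7}k\Big\},\ m^4\Big\}\Big).
\]
For every $q$, the rate is $\Theta(m^{2q}/\eps^2)$ if and only if $k=\Omega(m^{2q-1})$. All these statements also hold for estimating $\Gamma_q(\rho)$, which includes the pairing correlations.
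\end{theorem}

\begin{proof}
\emph{Upper bound for $\Gamma_q$.} Use Proposition~\ref{prop:small} with $t=\min\{k,m\}$ if $k\le m^q$, and Proposition~\ref{prop:large} with $t=\min\{k,m^{2q-1}\}$ otherwise.

\emph{Upper bound for $D_q$.} Each $a_J^\dagger a_{J'}$ is a combination of at most $4^q$ even monomials of degree at most $2q$, with coefficients of modulus at most $1$. A given monomial of degree $2j$ occurs for at most $Cm^{q-j}$ pairs $(J,J')$. Indeed, the only modes of $J\cup J'$ that it does not involve are $q-j$ modes $l\in J\cap J'$, each contributing the constant term of $a_l^\dagger a_l$. So estimates $\hat\Gamma_1,\dots,\hat\Gamma_q$ define a matrix $\hat D$ with
\[
\|\hat D-D_q(\rho)\|_F^2\le C\sum_{j=1}^qm^{q-j}\,|\hat\Gamma_j-\Gamma_j(\rho)|^2 .
\]
Estimate each $\Gamma_j$ with squared error $\eps^2/(Cqm^{q-j})$ and failure probability $1/(3q)$. This costs $O(m^{q+2j}/(g_j(k)\eps^2))$ copies, which is within the stated bound because $g_q(k)\le m^{q-j}g_j(k)$.

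\emph{Lower bound.} Compare \eqref{eq:gain} with \eqref{eq:h}. If $q\le2$ or $k\le m^2$, the first three entries of \eqref{eq:h} give $h_q(k)\le2g_q(k)$. If $q\ge3$ and $k\ge m^{2q-2}\ln m$, the entry $s=q-1$ and the entry $m^q$ give the same inequality. Theorem~\ref{thm:lower} then applies. Finally, $k=o(m^{2q-1})$ implies $h_q(k)=o(m^q)$ for every $q$, which gives the threshold.
\end{proof}

The number of weak measurements and the number of arithmetic operations in both estimators are polynomial in $m$ and $1/\eps$. All the measured observables are even, so the protocols respect parity superselection.

\begin{remark}[the two ends of the plateau]
The following picture for $q=2$ is not used in the proofs. An outcome has squared score $k^2|\Gamma_2(\bar\sigma)|^2$. The largest order, $|\Gamma_2|^2\asymp m^2$, belongs to pure Gaussian states. These have only about $m^2$ parameters, while aligning one copy with such a state costs about $m$ bits, so only about $m$ copies can share one. A larger block splits into $k/m$ such groups and yields Fisher information $km^3$. Generic quartic directions have $m^4$ parameters and can be shared by $m^3$ copies, but they reach only $|\Gamma_2|^2\asymp m$ and yield $k^2m$. The second mechanism overtakes the first at $k=m^2$.
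\end{remark}

\section{Interacting Gibbs states}\label{sec:gibbs}

In this section $\theta\in\R^{p_1+p_2}$ has quadratic and quartic coordinates, and all constants are absolute. Put
\[
\rho_\theta=\frac{e^{K_\theta}}{\Tr e^{K_\theta}},\qquad\mathcal C_2(\beta_0)=\{\rho_\theta:\ |\theta|\le\beta_0\}.
\]
Without the quartic coordinates this is the class $\mathcal C(\beta_0)$ of \cite[Sec.~4]{Rub26a}.

\begin{theorem}[the plateau in state tomography]\label{thm:gibbs}
There are absolute constants $\beta_\star,\eps_\star>0$ such that the following holds for $m\ge4$, $0<\beta_0\le\beta_\star$, $0<\eps\le\eps_\star\beta_0$ and every $k\ge1$. The number of copies that $k$-copy protocols need to learn every state of $\mathcal C_2(\beta_0)$ to trace distance $\eps$, with probability $2/3$, is
\[
\Theta\Big(\frac{m^6}{g_2(k)\,\eps^2}\Big).
\]
The same rate holds for learning $\theta$ to Euclidean error $\eps$.
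\end{theorem}

\begin{proof}
\emph{Three equivalent distances.} Write $K=K_\theta$. Lemma~\ref{lem:moments}(ii) gives $\|K\|_{(r)}\le Cr|\theta|$. So, for $|x|\le1$ and $|\theta|\le\beta_\star$ with $\beta_\star$ small,
\begin{equation}\label{eq:exp}
\|e^{xK}-I\|_{(12)}\le\sum_{n\ge1}\frac{\|K\|_{(12n)}^n}{n!}\le\sum_{n\ge1}\frac{(Cn|\theta|)^n}{n!}\le C|\theta| .
\end{equation}
In particular $f_\theta=d\rho_\theta$ satisfies $\|f_\theta-I\|_{(2)}\le C|\theta|\le1$. Its derivative in a direction $u$ is
\[
\partial_uf_\theta=\frac1{\tau(e^K)}\int_0^1e^{xK}K_ue^{(1-x)K}dx-\tau(f_\theta K_u)f_\theta .
\]
H\"older's inequality, \eqref{eq:exp} and $\|K_u\|_{(4)}\le C|u|$ give $\|\partial_uf_\theta-K_u\|_{(2)}\le C|\theta||u|$. Integrating along a segment in the ball,
\[
\|f_\theta-f_{\theta'}-K_{\theta-\theta'}\|_{(2)}\le C\beta_\star|\theta-\theta'| .
\]
Moreover $|u|\ge\|K_u\|_{(1)}\ge\|K_u\|_{(2)}^3/\|K_u\|_{(4)}^2\ge|u|/C$. For small $\beta_\star$, the three quantities
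\[
|\theta-\theta'|,\qquad\|\rho_\theta-\rho_{\theta'}\|_1,\qquad\big|(\Gamma_1,\Gamma_2)(\rho_\theta)-(\Gamma_1,\Gamma_2)(\rho_{\theta'})\big|
\]
are therefore equal up to absolute factors. An estimate in any one of these distances gives an estimate in the other two, by passing to the nearest member of the class.

\emph{Upper bound.} Estimate $\Gamma_1$ and $\Gamma_2$ by Theorem~\ref{thm:main}.

\emph{The score.} For the lower bound let $\theta$ be purely quartic and uniform on the cube of Lemma~\ref{lem:trees}, with $p=p_2$ and $r=C\eps\le\beta_0$. The constant is chosen so that a successful learner gives $|\hat\theta-\theta|\le r/36$. Writing $\rho=\rho_\theta$,
\[
\partial_S\rho=\rho^{1/2}\big(B_S-\Tr(\rho B_S)I+R_S\big)\rho^{1/2},\qquad R_S=\int_{-1/2}^{1/2}e^{xK}B_Se^{-xK}dx-B_S ,
\]
where $R_S$ is Hermitian and $\Tr\rho R_S=0$. For a POVM $M$ on $t\le k$ copies, attach to the outcome $y$ the state $\sigma$ proportional to $(\rho^{1/2})^{\otimes t}M_y(\rho^{1/2})^{\otimes t}$. Then $\E\sigma=\rho^{\otimes t}$, and the score is
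\[
t\big(\Gamma_2(\bar\sigma)-\Gamma_2(\rho)\big)+\Big(\Tr\sigma\textstyle\sum_\alpha R_S^{(\alpha)}\Big)_S .
\]
Lemma~\ref{lem:budget} bounds the first term. Coordinate $S$ of the second has mean square at most $t\Tr\rho R_S^2$. So Lemma~\ref{lem:trees} applies with
\[
b(\theta)=Cm^2g_2(k)+2\sum_S\Tr\rho R_S^2 .
\]

\emph{The remainder.} Let $Y_S=[K,[K,B_S]]\in\Pol_{12}$. By Taylor's formula,
\[
R_S=\frac12\int_{-1/2}^{1/2}\big(\tfrac12-|x|\big)^2e^{xK}Y_Se^{-xK}dx .
\]
Hence $\Tr\rho R_S^2\le\|f_\theta\|_{(2)}\|R_S\|_{(4)}^2\le C\|Y_S\|_{(12)}^2\le C\|Y_S\|_{(2)}^2$, by H\"older's inequality, \eqref{eq:exp} and Lemma~\ref{lem:moments}(ii). Expand
\[
Y_S=\sum_{S',S''}\theta_{S'}\theta_{S''}\,[B_{S''},[B_{S'},B_S]] .
\]
Each double commutator has norm at most $4$, and it vanishes unless $S'$ meets $S$ and $S''$ meets $S\cup S'$. This leaves at most $Cp/m$ terms with $S'=S''$, of total norm at most $Cw^2p/m$. It leaves at most $C(p/m)^2$ terms with $S'\ne S''$, and their coefficients are orthogonal random variables for distinct unordered pairs. Since $w^2p=r^2$, we obtain $\E\|Y_S\|_{(2)}^2\le Cr^4/m^2$.

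\emph{Conclusion.} Summing over the $O(m^4)$ sets $S$ gives $\E b(\theta)\le Cm^2g_2(k)$. Lemma~\ref{lem:trees} yields $N=\Omega(m^6/(g_2(k)\eps^2))$.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{question}[the length of the plateau]
For $q\ge3$ the plateau begins at $k=m$, lasts at least until $m^2$, and ends no later than $m^q$. Is $g_q(k)$ the true gain for every $k$? The first open case is $q=3$, $k=m^3$, where the rate lies between $m^7/(\eps^2\ln m)$ and $m^8/\eps^2$.
\end{question}

\begin{question}[entrywise error]
Our upper bounds control the root-mean-square error of the entries. Theorem~\ref{thm:lower} implies that estimating every coordinate of $\Gamma_q$ to error $\delta\le\eps_q/\sqrt{p_q}$ takes $\Omega(m^q/(h_q(k)\delta^2))$ copies. Is this attained up to logarithms for $q=2$, and how does it join the low-precision rates of \cite{KGKB25} as $\delta$ grows?
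\end{question}

\begin{question}[low filling and lower temperature]
Our hard states are near half filling and near infinite temperature. With few particles the single-copy cost drops \cite{KWTY26}; where does the plateau lie then? The Sachdev--Ye--Kitaev Gibbs states studied in \cite{AACH26,SZ26} have $|\theta|\asymp\sqrt m$, far outside the ball of Theorem~\ref{thm:gibbs}. Does learning their couplings have the gain $g_2(k)$?
\end{question}

\end{document}
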